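# Stable Coalitional Routing by Scaling: A Short Proof of the Blocq–Orda Core Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocq and Orda studied a splittable routing game with a common source and destination, in which a deviating coalition is charged its maximin cost. Their main result is that an optimal routing can be made stable. With bottleneck costs, every system optimum is in the core. With additive costs, on parallel links with smooth, convex, strictly increasing latencies, the proportional division of the optimum is in the core.

We prove each statement in a few lines, by letting the agents outside the coalition route a scaled copy of one fixed flow. As in the original model, latencies are continuous, the optimal cost is finite, and the bottleneck statement assumes strict monotonicity. The additive proof applies to any network topology and to nondecreasing latencies, without convexity or differentiability.

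## 1 Introduction

Agents that share a network can often negotiate how to route their traffic. An agreement is credible only if no group of agents gains by leaving it, that is, if it belongs to the *core* of a cooperative game. Blocq and Orda [1] formulated such a game from a worst-case viewpoint. The agents outside a deviating coalition route first, as harmfully as they can, and the coalition then responds optimally. Their central conclusion is that system optimality and stability are compatible, both for *bottleneck* objectives [1, Theorem 3.1] and for *additive* objectives on parallel links [1, Theorem 4.2]. We refer to these two statements together as the *core theorem*.

The proofs in [1] compare the maximin values of coalitions of all sizes. In the additive case this takes three steps. First, two flow-exchange lemmas show that optimal malicious agents behave like selfish nonatomic users. Chakrabarty, Karande and Sangwan [2] had proved a related result for linear latencies. Second, the resulting profile is identified with the equilibrium of a mixed atomic and nonatomic game, which is unique by a theorem of Richman and Shimkin [3]. Third, a theorem of Wan [4, Theorem 5.2] shows that the coalition's average cost at this equilibrium decreases with its size.

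One could shorten this route by using Wan's observation that nonatomic users pay no more per unit than a coalition does [4, Lemma 3.2]. That would still require the existence of the mixed equilibrium, which is obtained there from convexity and an existence theorem for variational inequalities.

### Our Contribution

Stability requires only one sufficiently harmful strategy for the outsiders, and such a strategy can be written down. Suppose the coalition controls a fraction $\alpha$ of the demand.

- With bottleneck costs and strictly increasing latencies, the outsiders route $1-\alpha$ times a **system optimum**. The coalition must then use a worst link of the network.
- With additive costs and nondecreasing latencies, they route $1-\alpha$ times a **Wardrop flow**. The coalition must then pay at least a fraction $\alpha$ of the total cost.

These are Lemmas 3.1 and 4.1, and the core theorem follows from them at once. The only existence result needed is that a lower semicontinuous function attains its minimum on a compact set. All three steps above are avoided, and the additive statement extends from parallel links to any topology with a common source and destination.

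The ingredients are classical. Scaling the optimum is the SCALE strategy of Stackelberg routing [5], which [2] applies on behalf of the attacked player. Our bottleneck strategy is a convenient instance of the construction in [1, Lemma 3.1], so the gain there is a shorter verification. The additive proof uses the potential of Beckmann, McGuire and Winsten [6] and Minty's form of the equilibrium inequality [7], known in population games as global neutral stability [8]. Wardrop flows also arise in games where agents compare their costs with those of their rivals [9]. Our contribution is to use the scaled Wardrop flow as the outsiders' threat, which reduces the additive core theorem to that one inequality.

As complements, we give short proofs of the descriptions of the nucleolus in [1], for finite maximin values, and of the nonatomic behavior of the outsiders, on parallel links with smooth, convex, strictly increasing latencies. The core theorem depends on neither.

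## 2 Model and Game Theoretic Formulations

### 2.1 Model

Users $\mathcal N=\{1,\dots,N\}$, $N\ge2$, share a finite directed graph with link set $E$, one source and one destination. User $i$ splits a demand $r^i>0$ over the simple source–destination paths. We write $r^S=\sum_{i\in S}r^i$ and $R=r^{\mathcal N}$.

Let $F(r)$ be the compact set of nonnegative path flows of total value $r$, and let $f_e$ be the load that a flow $f$ puts on link $e$. The aggregate strategies of a coalition $S$ are exactly the flows in $F(r^S)$.

Link $e$ has a latency $T_e:[0,\infty)\to[0,\infty]$, and we set $0\cdot\infty=0$. The cost of routing a flow $y$ in the presence of a flow $x$ is

$$
J(x,y)=
\begin{cases}
\max_{e:\,y_e>0}T_e(x_e+y_e) & \text{in a bottleneck game},\\[2pt]
\sum_{e}y_e\,T_e(x_e+y_e) & \text{in an additive game}.
\end{cases}
$$

At a given profile, a user or coalition pays $J(x,y)$, where $y$ is its own flow and $x$ is everyone else's. Thus the cost $J^S$ of a coalition is the maximum, respectively the sum, of its members' costs $J^i$.

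### 2.2 System optimization

The system cost of $f\in F(R)$ is $J_{sys}(f)=J(0,f)$, and its optimal value is $J^*$. We assume throughout:

- **A1.** Each $T_e$ is continuous and nondecreasing.
- **A2.** $J^*<\infty$.

Where stated, we also assume:

- **A3.** Each $T_e$ is strictly increasing where it is finite.

The standard cost functions of [1] satisfy all three. For A2, it is assumed in [1] that whenever some costs are infinite, one of the affected users can make its own cost finite. Such a move adds load only to links whose latency ends up finite, so it creates no new infinite cost. After at most $N$ moves, all costs are finite.

By A1, $J$ is lower semicontinuous, so best responses and a system-optimal flow $f^*$ exist. The *Proportional Cost Allocation* (PCA) is the cost vector obtained when each user $i$ routes $(r^i/R)f^*$. It charges user $i$ the amount $J^*$ in a bottleneck game and $(r^i/R)J^*$ in an additive game.

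### 2.3 Coalitional game

The *maximin value* of a nonempty coalition $S$ is

$$
v(S)=\sup_{x\in F(R-r^S)}\ \min_{y\in F(r^S)}J(x,y).
$$

A profile is *maximin* for $S$ if the outsiders' flow $x$ attains the supremum and the coalition's flow $y$ is a best response. Let $V(S)$ be the set of cost vectors of the members of $S$ at such profiles. In particular, $V(\mathcal N)$ consists of the cost vectors of system-optimal profiles.

**Definition 2.1.** A vector in $V(\mathcal N)$ is in the *core* if no coalition $S$ has a vector in $V(S)$ that is strictly cheaper for each of its members.

A strict improvement for all members lowers both the maximum and the sum of their costs. Hence the cost vector of a system-optimal profile is in the core whenever

$$
J^S\le v(S)\qquad\text{for all }\emptyset\ne S\subsetneq\mathcal N. \tag{1}
$$

**Remark 2.1.** Since the supremum need not be attained, [1] admits outsider strategies that are $\delta$-optimal for sufficiently small $\delta\ge0$. Our proofs cover this convention, because they exhibit a strategy that forces a cost of at least $J^S$. If $v(S)=J^S$, that strategy attains the supremum and $\delta=0$ is available. Otherwise, any $\delta<v(S)-J^S$ preserves the bound.

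## 3 Bottleneck Routing Games

### 3.1 Maximin value

When the outsiders route a scaled optimum, a link used by them alone is too lightly loaded to be the bottleneck.

**Lemma 3.1.** *In a bottleneck game satisfying A3, let $0<\alpha<1$. Every $y\in F(\alpha R)$ satisfies*

$$J\big((1-\alpha)f^*,\,y\big)\ge J^*.$$

*Proof.* The flow $f=(1-\alpha)f^*+y$ lies in $F(R)$, so some link has $f_e>0$ and $T_e(f_e)\ge J^*$. If $y_e=0$, then $0<f_e<f_e^*$, and A3 gives $T_e(f_e)<T_e(f^*_e)\le J^*$, a contradiction. Hence $y$ uses $e$. ∎

### 3.2 The core

**Theorem 3.1 (Core theorem, bottleneck costs).** *In a bottleneck game satisfying A1–A3, the core contains the cost vector of every system-optimal profile.*

*Proof.* At such a profile, every proper coalition has $J^S\le J^*$. Lemma 3.1 with $\alpha=r^S/R$ gives $J^*\le v(S)$, so (1) holds. ∎

The comparison between coalitions of different sizes, which is the starting point in [1], now follows as a consequence.

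**Corollary 3.1.** *In a bottleneck game satisfying A3, if $r^S\le r^K$ and $v(K)<\infty$, then $v(K)\le v(S)$.*

*Proof.* Equal demands give equal values, so let $r^S<r^K$. Fix $z\in F(R-r^K)$ and apply Lemma 3.1 with latencies $T_e(z_e+\cdot)$, total demand $r^K$ and $\alpha=r^S/r^K$. This yields $x\in F(r^K-r^S)$ with

$$v(S)\ge\min_{y\in F(r^S)}J(z+x,y)\ge\min_{g\in F(r^K)}J(z,g).$$

Take the supremum over $z$. ∎

### 3.3 The Routing Game Nucleolus

Suppose all maximin values are finite. The *excess* of a nonempty proper coalition at a feasible cost vector is $J^S-v(S)$. The *Routing Game Nucleolus* (RGN) of [1] consists of the feasible cost vectors whose excesses, sorted in nonincreasing order, are lexicographically minimal.

Call a feasible vector a *contender* if its sorted excesses are lexicographically at most those of the PCA. Every vector in the RGN is a contender. If the PCA is the only contender, then it is the only vector in the RGN. The next statement recovers [1, Theorems 3.3 and 3.4].

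**Theorem 3.2.** *In a bottleneck game satisfying A3 with finite maximin values, let $j$ be a user of smallest demand. Every vector in the RGN either is the PCA, or has $J^j>J^*$ and $J^k\le J^*$ for all $k\ne j$. If two users have the smallest demand, the RGN consists of the PCA alone.*

*Proof.* By Corollary 3.1, the largest excess at the PCA is that of $\mathcal N\setminus\{j\}$. A contender cannot increase this excess, so it has $J^k\le J^*$ for all $k\neq j$.

If also $J^j\le J^*$, the underlying flow $f$ is optimal. Then every path contains a link with $T_e(f_e)\ge J^*$ (compare [9, Lemma 1]). Otherwise, scaling $f$ by $1-\eta$ and sending $\eta R$ along an offending path would, for small $\eta>0$, bring every used link below $J^*$. Hence every user pays exactly $J^*$, and the contender is the PCA.

With two smallest users, the first paragraph applies to both. All costs of a contender are then at most $J^*$, so the PCA is the only contender. ∎

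## 4 Additive Routing Games

### 4.1 Maximin value

For additive costs, the outsiders scale a different flow. Let $w$ minimize the potential

$$\Phi(f)=\sum_{e\in E}\int_0^{f_e}T_e(t)\,dt$$

over $F(R)$. The minimum exists because $\Phi$ is lower semicontinuous, and $\Phi(w)\le\Phi(f^*)\le J^*<\infty$. Such minimizers are the Wardrop flows of [6], but we use only the minimality of $w$.

**Lemma 4.1.** *In an additive game, let $0<\alpha<1$. Every $y\in F(\alpha R)$ satisfies*

$$J\big((1-\alpha)w,\,y\big)\ge\alpha J^*.$$

*Proof.* Put $f=(1-\alpha)w+y\in F(R)$. Since each $T_e$ is nondecreasing,

$$
\sum_e(f_e-w_e)\,T_e(f_e)\ \ge\ \sum_e\int_{w_e}^{f_e}T_e(t)\,dt\ =\ \Phi(f)-\Phi(w)\ \ge\ 0. \tag{2}
$$

The first inequality holds term by term, whichever of $f_e$ and $w_e$ is larger. As $y=\alpha f+(1-\alpha)(f-w)$, it follows that

$$\sum_e y_e\,T_e(f_e)\ \ge\ \alpha\sum_e f_e\,T_e(f_e)\ \ge\ \alpha J^*.$$

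Infinite latencies do not affect this calculation. If $y$ has infinite cost, there is nothing to prove. Otherwise, $T_e(f_e)$ is finite whenever $f_e>0$, because either $y_e>0$, or $f_e<w_e$ and $\Phi(w)<\infty$. Links with $f_e=0$ have $w_e=y_e=0$ and contribute nothing. ∎

In words, (2) says that the outsiders never pay more per unit than the network average, however the coalition responds. The coalition therefore pays at least the average, which is at least $J^*/R$.

### 4.2 The core

**Theorem 4.1 (Core theorem, additive costs).** *In an additive game satisfying A1 and A2, on any network with a common source and destination, the core contains the PCA.*

*Proof.* The proportional profile is system-optimal and charges a proper coalition $J^S=\alpha J^*$, where $\alpha=r^S/R$. Lemma 4.1 gives $\alpha J^*\le v(S)$, so (1) holds. ∎

This completes the proof of the core theorem. The following example shows why the two games call for different flows.

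**Example 4.1.** Take two parallel links with $T_1(t)=t$ and $T_2(t)=1+t$, and let $R=1$ and $\alpha=\frac12$. Then $f^*=(\frac34,\frac14)$, $w=(1,0)$ and $\alpha J^*=\frac{56}{128}$. Against $\frac12f^*$, the response $(\frac7{16},\frac1{16})$ costs only $\frac{55}{128}$, so the scaled optimum does not deter the coalition. Against $\frac12w$, the response $(\frac12-s,s)$ costs $\frac12-\frac s2+2s^2\ge\frac{60}{128}$.

The monotonicity that [1] imports from [4] also follows, now for any topology.

**Corollary 4.1.** *In an additive game, if $r^S\le r^K$ and $v(K)<\infty$, then $v(K)/r^K\le v(S)/r^S$.*

*Proof.* Repeat the proof of Corollary 3.1 with Lemma 4.1. The last term of the displayed inequality acquires the factor $r^S/r^K$. ∎

The description of the most harmful strategy [1, Theorem 4.1] is no longer needed for stability, but it is of independent interest. Appendix A proves it directly.

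**Theorem 4.2.** *In an additive game on parallel links, suppose that A3 holds and that the latencies are convex and continuously differentiable where finite. At every maximin profile, the outsiders use only links of minimum latency.*

### 4.3 The Routing Game Nucleolus

For additive games, [1] normalizes the excess to $(J^S-v(S))/r^S$. The RGN and contenders are then defined as before. The next statement extends [1, Theorem 4.3] beyond parallel links.

**Theorem 4.3.** *In an additive game with equal demands and finite maximin values, the RGN consists of the PCA alone.*

*Proof.* At the PCA, the excess of a coalition depends only on its size. Let $k<N$ be a size at which it is largest. Given a contender, put $d_i=J^i-J^*/N$. No coalition of size $k$ can have a larger excess than at the PCA, so any $k$ of the $d_i$ have sum at most zero. On the other hand, $\sum_i d_i\ge0$ by the optimality of $J^*$.

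If the $d_i$ were not all equal, the mean of the $k$ largest would exceed the overall mean and would be positive. So they are all equal, and hence all zero. ∎

## 5 Conclusions

The core theorem of Blocq and Orda can be proved without determining the worst case for any coalition. One flow, scaled to the outsiders' demand, deters every coalition. For bottleneck costs with strictly increasing latencies this flow is a system optimum, and for additive costs it is a Wardrop flow. In the additive case, a mediator can therefore propose proportional optimal routing on any network with a common source and destination, provided the latencies are continuous and nondecreasing and the optimal cost is finite.

## Appendix A: Proof of Theorem 4.2

We use the exchange idea of [1, Lemmas 4.1 and 4.2], but on only two links, so that the set of cheapest links need not be tracked.

Let $(x,y)$ be maximin for $S$, and put $f=x+y$. The coalition can fit its demand within the amounts $\max\{f^*_l-x_l,0\}$, so $v(S)\le J^*<\infty$. Its marginal cost on link $l$ is $T_l(f_l)+y_lT_l'(f_l)$. This is strictly increasing in $y_l$ where finite, so $y$ is the unique best response to $x$.

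Let $p$ be a link of minimum latency. Then $y_p>0$. Otherwise, the marginal cost on $p$ would be $T_p(f_p)$, which is strictly below that on any link $l$ with $y_l>0$, since convexity and A3 give $T_l'(f_l)>0$.

Suppose that $x_q>0$ and $T_q(f_q)>T_p(f_p)$. Let $d$ be the vector with entry $1$ at $p$, entry $-1$ at $q$, and zeros elsewhere. For $0<\varepsilon\le x_q$, put $\bar x=x+\varepsilon d$, let $\bar y$ be a best response to $\bar x$, and put $\bar f=\bar x+\bar y$. Then $J(\bar x,\bar y)\le v(S)$.

By lower semicontinuity, every limit point of $\bar y$ as $\varepsilon\to0$ is a best response to $x$. Hence $\bar y\to y$, and we may fix $\varepsilon$ so small that $\bar y_p>0$ and $T_q(\bar f_q)>T_p(\bar f_p)$.

Set $\delta=\min\{\varepsilon,\bar y_q\}$, and let the coalition answer $x$ with $\bar y+\delta d$. Compared with $(\bar x,\bar y)$, either the load on $q$ is unchanged or the coalition does not use $q$. In both cases,

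$$
J(\bar x,\bar y)-J(x,\bar y+\delta d)
=\delta\big[T_q(\bar f_q)-T_p(\bar f_p)\big]
+(\bar y_p+\delta)\big[T_p(\bar f_p)-T_p(\bar f_p-\varepsilon+\delta)\big].
$$

Both terms are nonnegative. The first is positive if $\delta>0$, and the second is positive if $\delta=0$. Thus $J(x,\bar y+\delta d)<v(S)=J(x,y)$, contradicting the optimality of $y$. ∎
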